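# Nonparametric Identification in Dynamic Panels using Stayers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which marginal effects of a continuous regressor are point identified in a nonseparable panel when the regressor responds to past outcomes. Each individual follows their own time homogeneous Markov process, and the distribution of these processes in the population is unrestricted. When the regressor is the lagged outcome we give a necessary and sufficient condition for identification, within a class that contains mean, quantile, distribution and density effects. The effect on the log density of the outcome is identified for stayers from four observations, with arbitrary initial conditions. Mean and quantile effects are not identified for any subpopulation from any finite number of periods, even when everyone is stationary and has the same effect. For a general predetermined regressor no effect in the class is identified. Under arbitrarily weak feedback, the same data can come from populations in which the effect is zero for everyone, positive for everyone, or negative for everyone, at all quantiles and on almost the whole support of the regressor. We bound the size of this failure from both sides, and show that reversibility or additive disturbances restore identification.

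## 1. Identification for Panel Regression with Feedback

Economists observe the same agent repeatedly in order to separate the effect of a regressor from permanent differences between agents. For a continuous regressor this can be done without restricting those differences. Hoderlein and White (2012) identify the average derivative for stayers, whose regressor takes the same value in two periods. Chernozhukov, Fernández-Val, Hoderlein, Holzmann and Newey (2015, henceforth CFHHN) obtain mean and quantile derivatives for stayers from time homogeneity alone.

These results require strict exogeneity, as does the recent large-$T$ theory of Chernozhukov, Deaner, Gao, Hausman and Newey (2026). CFHHN point out that their condition excludes lagged outcomes. It also excludes assets that depend on past consumption and inputs that respond to past output. Once today's outcome moves tomorrow's regressor, selecting stayers means selecting on the first disturbance, and the first period no longer serves as a control for the second.

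We ask whether some other comparison, with more periods or another subpopulation, can take its place. We impose time homogeneity on the feedback as well as on the outcome equation, and require it to be first order Markov. These restrictions are standard in structural models and favorable to identification. Under our conditions an infinitely long panel would reveal the whole model of every individual.

For the lagged outcome we answer the question for every effect that is the derivative of one linear functional of the outcome distribution divided by another. The effect on the log density at any point is identified from four observations. So is the effect on the density of staying put, under any normalization. No other effect in the class is identified from any finite panel. For a general predetermined regressor even these exceptions disappear. The negative results hold for all positively weighted averages at once, and for stationary individuals who are arbitrarily close to one another.

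The closest negative results leave feedback unrestricted. Chamberlain (2022) and Lee (2026) show that average coefficients can be unidentified in linear random coefficient models, and Bonhomme, Dano and Graham (2023) find a failure in binary choice. Bonhomme (2025) surveys this work and discusses two responses, which are to seek weighted averages that remain identified and to restrict the feedback process. For nonparametric effects at a given value of a continuous regressor, we show that reweighting and stationary Markov feedback do not suffice, even together.

Other work concerns discrete regressors. Chernozhukov, Fernández-Val, Hahn and Newey (2013) give bounds in dynamic models, Browning and Carro (2014) study heterogeneous binary Markov chains, and Shin (2025) studies sufficient statistics for the logit with Markov feedback. A different route is to restrict the heterogeneity through rank or completeness conditions, as in Kasahara and Shimotsu (2009) and Hu and Shum (2012). We impose no such conditions.

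Section 2 sets out the model and identifies density effects. Section 3 gives the necessary and sufficient condition. Section 4 treats predetermined regressors, and Section 5 gives restrictions that recover mean and quantile effects. Proofs are in the Appendix. We do not consider estimation.

## 2. The Model and Conditional Density Effects

Individuals are sampled at random, and we omit the individual subscript. Unless stated otherwise $X_t$ and $Y_t$ take values in $[0,1]$.

**Assumption 1.** *For $t=1,\dots,T$,*
$$Y_t=\phi(X_t,A,V_t),\qquad X_{t+1}=\psi(X_t,Y_t,A,V'_t).$$
*Conditional on $A$, the variables $X_1,V_1,V_1',V_2,V_2',\dots$ are independent, and the distributions of $V_t$ and $V_t'$ do not depend on $t$.*

The individual effect $A$ may have any dimension. We consider two cases.

- In the *autoregressive model*, $X_{t+1}=Y_t$. We put $W_t=Y_t$ and $Y_0=X_1$.
- In the *feedback model*, $W_t=(Y_t,X_{t+1})$ has a joint density given $(X_t,A)$.

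In either case let $\pi_A$ be the density of $X_1$ given $A$. Let $p_A(w|x)$ and $f_A(y|x)$ be the densities of $W_t$ and $Y_t$ given $X_t=x$ and $A$. These last two coincide in the autoregressive model.

**Assumption 2.** *The functions $\pi_A$ and $p_A$ are twice continuously differentiable. Uniformly over individuals, they are bounded away from zero, and they and their first two derivatives are bounded.*

We call $a=(\pi,p)$ a *type*, and a distribution of types a *population*. Every population satisfying Assumption 2 can be generated by Assumption 1, with conditional quantile functions for $\phi,\psi$ and uniform disturbances. A type is *stationary* if $X_2$ also has density $\pi$. The data $(X_1,W_1,\dots,W_T)$ have density $L=E[L_A]$, where
$$L_a=\pi(x_1)\prod_{t=1}^Tp(w_t|x_t).\tag{2.1}$$
Populations with the same $L$ are *observationally equivalent*.

Let $\lambda$ be Lebesgue measure, let $\delta_y$ be the point mass at $y$, and write $\langle g,u\rangle=\int u\,dg$. Fix $x_0\in(0,1)$, a finite signed measure $g$ that is not a multiple of $\lambda$, and a nonzero finite measure $k\ge0$. The individual effects we study are
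$$\theta_A=\frac{\partial_x\langle g,f_A(\cdot|x)\rangle\big|_{x=x_0}}{\langle k,f_A(\cdot|x_0)\rangle}.\tag{2.2}$$
The leading cases are as follows.

| Effect | $g$ | $k$ |
|---|---|---|
| Derivative of the mean | $z\,dz$ | $\lambda$ |
| Derivative of the log mean | $z\,dz$ | $z\,dz$ |
| Derivative of $\Pr(Y_t>y)$ | $1(z>y)\,dz$ | $\lambda$ |
| Quantile effect at outcome level $y$ | $1(z>y)\,dz$ | $\delta_y$ |
| Derivative of the density at $y$ | $\delta_y$ | $\lambda$ |
| Derivative of the log density at $y$ | $\delta_y$ | $\delta_y$ |

Under the regularity conditions of Hoderlein and Mammen (2007) or CFHHN, the quantile effect equals $E[\partial_x\phi(x_0,A,V_t)\mid\phi(x_0,A,V_t)=y,A]$. The two estimands of CFHHN are averages of the first and fourth rows over stayers.

To see how a density effect can be identified, consider the autoregressive model and the path $(Y_0,Y_1,Y_2,Y_3)=(y,x,y,x)$. These individuals are stayers at a lag of two periods. Let $\partial_t$ denote differentiation with respect to $y_t$. Changing $y_1$ changes who arrives at $y_1$, and also what happens to them next. Changing $y_3$ has only the first consequence. Both arrivals are from $y$ to $x$, so the selection terms are equal, and
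$$(\partial_1-\partial_3)\log L_A=\partial_x\log p_A(y|x).$$
Averaging over individuals gives the first part of the next result. When $L$ has fewer than $T+1$ arguments it denotes the density of the leading observations.

**Theorem 1.** *In the autoregressive model under Assumptions 1 and 2, with $T\ge3$,*
$$E\big[\partial_x\log p_A(y|x)\mid (Y_0,\dots,Y_3)=(y,x,y,x)\big]=(\partial_1-\partial_3)\log L(y,x,y,x).\tag{2.3}$$
*If $g=\delta_{x_0}$ and $k$ is arbitrary, then with $\omega_A=\pi_A(x_0)p_A(x_0|x_0)\langle k,p_A(\cdot|x_0)\rangle>0$,*
$$\frac{E[\omega_A\theta_A]}{E[\omega_A]}=\frac{(\partial_1-\partial_2)L(x_0,x_0,x_0)}{\langle k,L(x_0,x_0,\cdot)\rangle}.\tag{2.4}$$

Initial conditions are unrestricted. The device of comparing paths that share most of their transitions goes back to the dynamic logit analysis of Cox (1958) and Chamberlain (1985), and to partial exchangeability (Diaconis and Freedman, 1980). Here it is used with no functional form and no common parameter.

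An average can vanish because effects of opposite signs cancel. With ten observations one can also determine whether *anyone* exhibits state dependence in the sense of Heckman (1981).

**Proposition 1.** *Consider the autoregressive model under Assumptions 1 and 2, with $T\ge9$, and let $K$ be an interval. Put $z=(y,x,y,x',y')$ and $z'=(y,x',y,x,y')$. Then $p_A(\cdot|x)$ is almost surely constant in $x\in K$ if and only if*
$$L(z,z)-L(z,z')-L(z',z)+L(z',z')=0\quad\text{for all }x,x'\in K\text{ and all }y,y'.$$

## 3. Conditional Mean and Quantile Effects

Mean and quantile effects are integrals over $y$ of density effects. One cannot simply integrate (2.3), because its subpopulation changes with $y$. We now show that no other argument can succeed.

Say that $\theta$ is *identified when common* if any two observationally equivalent populations, in each of which $\theta_A$ is the same for everyone, have the same value of $\theta$. This is a minimal requirement. It holds whenever some weighted average of $\theta_A$ is identified, even if the weights are unobserved, depend on the population, or are sometimes negative.

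We first describe the obstruction. Suppose that a type $a$ has a positive function $H$ with $E[H(X_{t+1})|X_t]=H(X_t)$, called a harmonic function. The transform of Doob (1957) is the type $a^H$ with
$$\pi^H(x)=\frac{\pi(x)H(x)}{\int\pi H},\qquad p^H(w_t|x_t)=p(w_t|x_t)\frac{H(x_{t+1})}{H(x_t)}.\tag{3.1}$$
The product in (2.1) telescopes, so $L_{a^H}$ is proportional to $L_aH(x_{T+1})$. If two such functions average to one, then $a$ is observationally equivalent to a mixture of its two transforms. Both transforms can have a smaller mean effect than $a$, as in Simpson's paradox.

An example on the real line is the discrete time version of a process in Benjamini and Lee (1997). Let $Y_t=Y_{t-1}+S_t+V_t$, where $V_t$ is standard normal and $S_t=\pm1$ with probabilities $(1\pm\tanh Y_{t-1})/2$. Everyone has mean effect $1+\cosh^{-2}x$. Taking $H=1\pm\tanh$ shows that the same data arise when $S_t$ is drawn in the first period and then kept. In that population everyone has mean effect $1$.

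This example depends on transience. Under Assumption 2 every harmonic function is constant, so it may seem that the obstruction is gone. However, $L_a$ is a polynomial of degree $T$ in $p$. We construct $T+1$ modifications of $p$, each of which creates a harmonic function and none of which interferes with the others. Inclusion and exclusion then express $L_a$ through kernels that all have nonconstant harmonic functions. These kernels may take negative values. Interpolation and a Neumann series turn the resulting identity into an equality between proper populations.

To state the result, fix any $r\ge2$. Let $\|a\|$ be the largest absolute value of $\pi$, $p$ and their derivatives up to order $r$. Smooth means infinitely differentiable.

**Theorem 2.** *In the autoregressive model under Assumptions 1 and 2, the following are equivalent.*

1. *The effect $\theta$ is identified when common, for some finite $T$.*
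2. *A positively weighted average of $\theta_A$ is identified with $T=3$.*
3. *After rescaling $g$ and $k$ and adding a multiple of $\lambda$ to $g$, either $g=\delta_{x_0}$, or $g=k=\delta_y$ for some $y$.*

*Suppose that condition 3 fails, and take any $T$, any smooth stationary type $a^*$ and any $\delta>0$. Then there are $c\in\mathbb R$, $\varepsilon_0>0$ and observationally equivalent populations $\mu_\varepsilon$, $|\varepsilon|\le\varepsilon_0$, with the following property. Every individual in $\mu_\varepsilon$ is smooth, stationary and within $\delta$ of $a^*$, and has $\theta_A=c+\varepsilon$.*

Thus neither the mean nor the quantile theorem of CFHHN has a dynamic counterpart, for any panel length and any choice of subpopulation. The scale on which the effect is measured is decisive. For $y\ne x_0$ the derivative of the log density is identified when common, while the derivative of the density is not.

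The populations in the theorem have countably many types, so $A$ can be taken to be an integer, with disturbances independent of $A$. The failure is also not confined to populations with a common effect. Replace an arbitrarily small fraction of any population by $\mu_\varepsilon$. The data then do not depend on $\varepsilon$, but the average effect for stayers does.

## 4. Predetermined Regressors

In the feedback model the transform (3.1) reweights the outcome density by $E[H(X_{t+1})|X_t,Y_t]/H(X_t)$. This can be a general function of $(X_t,Y_t)$. It can therefore alter the effect at all outcome levels and over a whole interval of regressor values at once.

**Theorem 3.** *Consider the feedback model. Let $K\ne[0,1]$ be a closed subinterval, let $\beta$ be smooth with $\int\beta=0$, let $a^*$ be a smooth stationary type, and let $\delta>0$. There is a constant $C$ such that, for every $T\ge2$, there are observationally equivalent populations*
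$$\mu_\varepsilon,\qquad|\varepsilon|\le\exp(-CT\log T),$$
*satisfying Assumptions 1 and 2, with the following property. Every individual in $\mu_\varepsilon$ is smooth, stationary and within $\delta$ of $a^*$, and has*
$$\partial_xf_A(y|x)=\partial_xf_{a^*}(y|x)+\varepsilon\beta(y)\qquad\text{for all }x\in K\text{ and all }y.$$

For example, let $a^*$ have $\pi=p=1$, so that all variables are independent and uniform. The feedback in $\mu_\varepsilon$ is then as weak as we please. Take $\beta(y)=12y-6$ and $K=[0,0.999]$. Every individual satisfies
$$E[Y_t\mid X_t=x,A]=\alpha(A)+\varepsilon x,\qquad x\in K,\tag{4.1}$$
and has quantile effect $6\varepsilon y(1-y)/f_A(y|x)$ on $K$. In $\mu_0$, moving the regressor within $K$ changes no one's outcome distribution. For $\varepsilon>0$ an increase raises every interior quantile of every individual, and for $\varepsilon<0$ it lowers them. The data are the same.

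Given any effect (2.2), choose $K\ni x_0$ and $\beta$ with $\langle g,\beta\rangle=1$. Then $\theta_A$ has the sign of $\varepsilon$ for everyone. Hence no average of any effect in the class, with nonnegative weights, is identified in the feedback model. Proposition 1 has no counterpart on $K$ either.

The condition $K\neq[0,1]$ cannot be dropped. If (4.1) holds everywhere, the Arellano and Bond (1991) moment condition gives $E[X_1(Y_2-Y_1)]=\varepsilon E[X_1(X_2-X_1)]$. Under stationarity the last expectation is $-E[(X_2-X_1)^2]/2\ne0$. So a common slope is identified from two periods when linearity is global, and from no finite number when an arbitrarily short interval at the end of the support is exempt.

## 5. Reversibility and Additive Disturbances

We now give two restrictions that recover conventional effects. The first also measures how large the failure of identification can be.

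Let $M(x_1,x_2)$ and $Q(\tau|x_1,x_2)$ be the mean and the $\tau$-quantile of $Y_T$ given $X_1=x_1$ and $X_T=x_2$. Only $x_2$ has a causal effect, but both arguments are informative about $A$. If they are equally informative, the difference of the two derivatives removes the heterogeneity bias. This is the exchangeability idea of Altonji and Matzkin (2005). It applies exactly to *reversible* types, for which $(X_1,X_2)$ and $(X_2,X_1)$ have the same distribution. It applies approximately to all stationary types.

**Theorem 4.** *In either model, suppose that Assumptions 1 and 2 hold, that all types are stationary, and that $T\ge2$. Let $\theta^m_A$ be the mean effect at $x_0$, and $\theta^q_A$ the quantile effect at $y=Q(\tau|x_0,x_0)$, where $0<\tau<1$. Then*
$$(\partial_{x_2}-\partial_{x_1})M(x_0,x_0)=E[\theta_A^m\mid X_1=X_T=x_0]+R_m,$$
$$(\partial_{x_2}-\partial_{x_1})Q(\tau|x_0,x_0)=E[\theta_A^q\mid Y_T=y,\ X_1=X_T=x_0]+R_q.$$
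*Here $|R_m|+|R_q|\le Ce^{-cT}$, where $C,c>0$ depend only on the bounds in Assumption 2. If all types are reversible, then $R_m=R_q=0$.*

Consider stationary populations in a fixed small neighborhood of the uniform type. By Theorems 3 and 4, the worst case width of the identified set for the slope in (4.1) lies between $\exp(-CT\log T)$ and $Ce^{-cT}$. We do not close the logarithmic gap in the exponent. The failure of identification is therefore small when the panel is long relative to the time that individuals take to forget their past. The random walk example in Section 3 shows that it need not shrink at all when they do not forget.

The second restriction allows arbitrary initial conditions. Let outcomes be real valued, with
$$Y_t=m_A(Y_{t-1})+V_t,\tag{5.1}$$
where both the function $m_A$ and the distribution of $V_t$ are individual specific. Then $\partial_x\log p_A=-m_A'(x)\,\partial_y\log p_A$, which links the mean effect to the density effect. The factor $\partial_y\log p_A$ has no fixed sign, but a second derivative of the path density squares it.

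**Theorem 5.** *Suppose that Assumption 1 and (5.1) hold with $T\ge3$ and $m_A$ differentiable. Suppose that $\pi_A$ and $p_A$ are positive and twice continuously differentiable, and that they and their first two derivatives are uniformly bounded. Define*
$$\omega_A=L_A(x,x,x,x)\,\{1-m_A'(x)\}\,\big\{\partial_y\log p_A(y|x)|_{y=x}\big\}^2 .$$
*Then $E[\omega_A]=\partial_1\partial_3L(x,x,x,x)$. When this is nonzero,*
$$\frac{E[\omega_A\,m_A'(x)]}{E[\omega_A]}=\frac{(\partial_2\partial_3-\partial_1\partial_2)L(x,x,x,x)}{\partial_1\partial_3L(x,x,x,x)} .$$
*The weights are nonnegative if $m_A'(x)\le1$ almost surely.*

Pesaran and Yang (2024) identify moments of heterogeneous coefficients in linear autoregressions under restrictions on initial conditions. Theorem 5 gives a weighted average instead, without linearity or such restrictions.

## Appendix A. Proofs of Theorem 1 and Proposition 1

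Assumption 2 permits differentiation under the expectation in $L=E[L_A]$. At $(y,x,y,x)$ we have $(\partial_1-\partial_3)L_A=L_A\,\partial_x\log p_A(y|x)$. Taking expectations and dividing by $L$ gives (2.3) by Bayes' rule.

At $(x_0,x_0,x_0)$ the derivatives of $p_A$ in its outcome argument cancel in the same way. This leaves
$$(\partial_1-\partial_2)L_A=\pi_A(x_0)\,p_A(x_0|x_0)\,\partial_xp_A(x_0|x)|_{x=x_0}=\omega_A\theta_A .$$
Also $\langle k,L_A(x_0,x_0,\cdot)\rangle=\omega_A$, which proves (2.4).

By (2.1), the expression in Proposition 1 equals
$$E\Big[\pi_A(y)p_A(y|y')p_A(x|y)^2p_A(x'|y)^2\big\{p_A(y|x)p_A(y'|x')-p_A(y|x')p_A(y'|x)\big\}^2\Big].$$
Suppose that it vanishes identically. Then almost surely the term in braces vanishes on a countable dense set of arguments, and hence everywhere by continuity. Integrating over $y'$ gives $p_A(y|x)=p_A(y|x')$. The converse is immediate. ∎

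## Appendix B. Three Lemmas

This appendix applies to both models. Let $\xi(w)$ be the next regressor value, so that $\xi(y)=y$ in the autoregressive model and $\xi(y,x')=x'$ in the feedback model. Write $Ph(x)=\int p(w|x)h(\xi(w))\,dw$.

A *signed type* is a pair $(\pi,p)$ of smooth functions such that $\pi$ is a strictly positive density, $P1=1$, and $\int\pi Ph=\int\pi h$ for all bounded $h$. The function $p$ may take negative values, and $L_a$ is still defined by (2.1). A signed type with $p>0$ is a smooth stationary type. For $M\ge1$, call $a$ *$M$-bounded* if $\|a\|\le M$ and $\pi\ge1/M$.

**Lemma 1.** *Let $a=(\pi,p)$ be a signed type, and let $h_j$ and $\Delta_j$, $j=0,\dots,T$, be smooth. Suppose that for each nonempty $S\subset\{0,\dots,T\}$ the pair $a_S=(\pi,p+\sum_{j\in S}\Delta_j)$ is a signed type with $P_Sh_j=h_j$ for $j\in S$.*

*For each such $S$ choose $t_S^-<0<t_S^+$ with $|t_S^\pm h_{\min S}|\le1/2$. Let $b_S^\pm$ be the transform (3.1) of $a_S$ by $H^\pm=1+t_S^\pm h_{\min S}$. Then the $b_S^\pm$ are signed types, and $L_a$ is a linear combination of the $L_{b_S^\pm}$ whose coefficients have absolute sum at most $2^{T+1}$.*

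*Proof.* The path density of $(\pi,p+\sum_js_j\Delta_j)$ is a polynomial of degree at most $T$ in the $T+1$ variables $s_j$. Each monomial omits some variable, so its alternating sum over $s\in\{0,1\}^{T+1}$ is zero. Hence
$$L_a=\sum_{S\ne\emptyset}(-1)^{|S|+1}L_{a_S}.$$

Let $H=H^\pm$ and $z^\pm=\int\pi H^\pm$. Since $P_SH=H$, the transformed kernel integrates to one. It is stationary because
$$\int\pi^HP_S^Hh=\frac1{z^\pm}\int\pi P_S(Hh)=\int\pi^Hh .$$
Telescoping gives $z^\pm L_{b_S^\pm}=L_{a_S}H^\pm(x_{T+1})$. With $\omega=t_S^+/(t_S^+-t_S^-)$ we have $\omega H^-+(1-\omega)H^+=1$. Therefore
$$L_{a_S}=\omega z^-L_{b_S^-}+(1-\omega)z^+L_{b_S^+},$$
and these two coefficients are positive and sum to one. ∎

Now fix a closed set $K\ne[0,1]$, and a smooth nonzero function $\chi\ge0$ that vanishes on a neighborhood of $K$. Let $\mathcal S$ be the set of signed types that satisfy a given family of affine equations in $p(\cdot|x)$ and $\partial_xp(\cdot|x)$, $x\in K$.

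Fix $a_0=(\pi_0,p_0)\in\mathcal S$ with $p_0>0$. Take $0<\delta\le\frac14\min(\inf\pi_0,\inf p_0)$ and put
$$B=\{a\in\mathcal S:\|a-a_0\|\le\delta\}.$$
Signed types within $2\delta$ of $a_0$ are positive and satisfy Assumption 2 uniformly.

**Lemma 2.** *If $b\in\mathcal S$ is $M$-bounded, then $L_b$ is a linear combination of finitely many $L_a$ with $a\in B$. The coefficients have absolute sum at most $(CTM/\delta)^{CT}$, where $C$ depends only on $a_0$, $\chi$ and $r$.*

*Proof.* For $s\in[0,1]$ put
$$\pi_s=(1-s)\pi_0+s\pi_b,\qquad n_s=(1-s)p_0+sp_b,\qquad m_s=\int\pi_s\chi .$$
Let $d_s$ be $\pi_s$ minus the marginal density of $\xi(w)$ under $\int\pi_s(x)n_s(w|x)\,dx$. Then $d_s$ is quadratic in $s$, $\int d_s=0$, and $d_0=d_1=0$. Define
$$p_s(w|x)=n_s(w|x)+\chi(x)\,d_s(\xi(w))/m_s .$$
The added term integrates to zero over $w$, restores stationarity, and vanishes near $K$. So $a_s=(\pi_s,p_s)$ is a curve in $\mathcal S$ from $a_0$ to $b$.

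For a constant $C_1\ge1$ we have $1/(C_1M)\le m_s\le C_1$ and $\|a_s-a_0\|\le C_1M^3s$. Hence $a_s\in B$ for $s\le\delta/(C_1M^3)$. The function $m_s^TL_{a_s}$ is a polynomial in $s$ of degree at most $2T+1$. Express its value at $s=1$ by Lagrange interpolation from $2T+2$ equally spaced nodes in $[0,\delta/(C_1M^3)]$. Each Lagrange weight is at most $\{(2T+1)C_1M^3/\delta\}^{2T+1}$ in absolute value. Dividing by $m_1^T$ gives the result. ∎

**Lemma 3.** *For each $a=(\pi,p)\in B$, let $a(e)=(\pi,p+eQ_a)$, $e\in\mathbb R$, be signed types with $\|Q_a\|\le M$. Let $e_1,\dots,e_T$ be distinct and nonzero. Suppose that for every $a\in B$ and every $i$, $L_{a(e_i)}$ is a linear combination of finitely many $L_b$, with each $b\in\mathcal S$ being $M$-bounded and with coefficients of absolute sum at most $2^{T+1}$.*

*Then there are $\varepsilon_0>0$ and observationally equivalent populations $\mu_\varepsilon$, $|\varepsilon|\le\varepsilon_0$. Each $\mu_\varepsilon$ is concentrated on countably many types $a(\varepsilon)$, $a\in B$, all within $2\delta$ of $a_0$. If $T\ge2$, $e_i=i/T$ and $M\le T^{C}$, one may take $\varepsilon_0=\exp(-C'T\log T)$ with $C'$ independent of $T$.*

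*Proof.* By Lemma 2 we can write $L_{a(e_i)}=\sum_{b\in B}R_i(a,b)L_b$. Each row of $R_i$ has finitely many nonzero entries, with absolute sum at most $D=2^{T+1}(CTM/\delta)^{CT}$.

Let $\ell_0,\dots,\ell_T$ be the Lagrange polynomials for the nodes $0,e_1,\dots,e_T$. For $i\ge1$ they vanish at zero, so there is $\Lambda$ with $|\ell_i(\varepsilon)|\le\Lambda|\varepsilon|$ for $|\varepsilon|\le1$. Since $L_{a(\varepsilon)}$ has degree at most $T$ in $\varepsilon$,
$$L_{a(\varepsilon)}=\sum_{b\in B}(I+N_\varepsilon)(a,b)\,L_b,\qquad N_\varepsilon=\sum_{i=1}^T\ell_i(\varepsilon)(R_i-I).\tag{B.1}$$
Entrywise, $|N_\varepsilon|\le|\varepsilon|R$, where $R=\Lambda\sum_i(|R_i|+I)$. The row sums of $R$ are at most $\rho=\Lambda T(D+1)$.

Regard measures on $B$ as row vectors, and put
$$\nu=\sum_{j\ge0}(2\rho)^{-j}\delta_{a_0}R^j,\qquad\nu_\varepsilon=\sum_{j\ge0}\nu(-N_\varepsilon)^j .$$
The measure $\nu$ is nonnegative, has countable support and mass between $1$ and $2$, and satisfies $\nu R\le2\rho\nu$. Hence $|\nu N_\varepsilon^j|\le(2\rho|\varepsilon|)^j\nu$.

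Let $\varepsilon_0=\min\{1/(6\rho),\delta/M\}$. For $|\varepsilon|\le\varepsilon_0$ the second series converges, $\nu_\varepsilon\ge\nu/2$, and $\nu_\varepsilon(I+N_\varepsilon)=\nu$. The $L_b$ are uniformly bounded on $B$, so (B.1) gives
$$\sum_a\nu_\varepsilon(a)L_{a(\varepsilon)}=\sum_b\nu(b)L_b .$$
The right side does not depend on $\varepsilon$. Integrating over paths shows that $\nu_\varepsilon$ and $\nu$ have the same mass. Let $\mu_\varepsilon$ give $a(\varepsilon)$ probability proportional to $\nu_\varepsilon(a)$. Note that $\|a(\varepsilon)-a_0\|\le\delta+|\varepsilon|M\le2\delta$.

For the last claim, we may take $\Lambda=(2T)^T$, so that $\log\rho=O(T\log T)$. ∎

## Appendix C. Proof of Theorem 2

Condition 3 implies condition 2 by Theorem 1, and condition 2 implies condition 1. It remains to prove the last statement, which shows that condition 1 implies condition 3. So suppose that condition 3 fails.

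Take $K=\{x_0\}$. For a signed type write $u=p(\cdot|x_0)$ and $v=\partial_xp(\cdot|x_0)$. Then $\int u=1$, $\int v=0$ and $\theta=\langle g,v\rangle/\langle k,u\rangle$. For smooth $Q$ with $\int Q(y|x)\,dy=0$, put
$$Q^\pi(y|x)=Q(y|x)-\chi(x)\frac{\int\pi(z)Q(y|z)\,dz}{\int\pi\chi}.$$
Then $(\pi,p+Q^\pi)$ is again a signed type, and $Q^\pi=Q$ near $x_0$. In particular, $Q=\beta_0(y)+(x-x_0)\beta_1(y)$ moves $(u,v)$ to $(u+\beta_0,v+\beta_1)$, for any smooth $\beta_0,\beta_1$ that integrate to zero.

**Step 1: a base type.** For a smooth stationary type define the measures
$$\bar g=g-\langle g,u\rangle\lambda,\qquad N=\delta_{x_0}-u\lambda,\qquad G=v\bar g-\theta\,uk .$$
Call the type *regular* if neither $u\bar g$ nor $v\lambda$ lies in the span of $N$ and $G$. We show that there are regular types arbitrarily near $a^*$.

The measure $\bar g$ has finite support for at most one value of $\langle g,u\rangle$. Since $g$ is not a multiple of $\lambda$, a small change in $u$ changes that value. We may thus assume that $\bar g$ has infinite support.

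Hold $u$ fixed, so that $G=G_v$ is linear in $v$. It suffices to find smooth $v'$ and $v''$, integrating to zero, such that each of the triples
$$(N,G_{v'},u\bar g)\qquad\text{and}\qquad(N,G_{v''},v''\lambda)$$
is linearly independent. Indeed, evaluating each triple on three suitable test functions then gives a determinant that is a polynomial in $v$ and is nonzero at $v'$ or $v''$ respectively. The product of the two determinants at $v+s'(v'-v)+s''(v''-v)$ is a nonzero polynomial in $(s',s'')$. It is therefore nonzero at points arbitrarily near the origin.

For the first triple, $N$ and $u\bar g$ are independent, since otherwise $g\in\operatorname{span}(\lambda,\delta_{x_0})$ and condition 3 holds. The map $v\mapsto v\bar g$ has infinite rank, and $v\mapsto G_v$ differs from it by a map of rank at most one. So some $G_{v'}$ lies outside the span of $N$ and $u\bar g$.

For the second triple there are two cases.

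*Case (a): $g\in\operatorname{span}(\lambda,\delta_y)$ for some $y$.* We may take $g=\delta_y$. Since condition 3 fails, $y\ne x_0$ and $k$ is not a multiple of $\delta_y$. Choose $v''$ with $v''(y)\ne0$. Then $G_{v''}$ has an atom at $y$ of size
$$v''(y)\big\{1-u(y)k(\{y\})/\langle k,u\rangle\big\}\ne0 .$$
The only atom of $N$ is at $x_0$, and $v''\lambda\neq0$ has none. So the triple is independent.

*Case (b): $g\notin\operatorname{span}(\lambda,\delta_y)$ for every $y$.* There are disjoint relatively open sets $J_1,J_2$, of total length less than one, on neither of which $g$ is a multiple of $\lambda$. To see this, consider the points that have no neighborhood on which $g$ is such a multiple. If there are two of them, take small neighborhoods of each. Otherwise $g$ is a point mass, possibly zero, plus a step density with one nonzero jump. In that case let each $J_i$ consist of two small intervals on opposite sides of the jump.

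Choose smooth $v_i$ supported in $J_i$ with $\int v_i=0$ and $\langle g,v_i\rangle=1$. Let $v''=v_1-v_2$, so that $G_{v''}=v''\bar g$. Both $G_{v''}$ and $v''\lambda$ vanish outside $J_1\cup J_2$, while $N$ does not. Also $G_{v''}$ gives $J_1$ mass one, while $v''\lambda\ne0$ gives it mass zero. So the triple is independent.

**Step 2: the functions $h_j$.** Fix a regular type $a_0$ near $a^*$, with associated $u_0,v_0,N,G$, and let $c$ be its effect. Replace $g$ by $\bar g$, which leaves $\theta$ unchanged for every type. Now $\langle g,u_0\rangle=0$.

By regularity, neither $u_0g$ nor $v_0\lambda$ vanishes on all the smooth functions annihilated by $N$ and $G$. A vector space is not the union of two proper subspaces, so there is a smooth $h$ with
$$\langle N,h\rangle=\langle G,h\rangle=0,\qquad\gamma:=-\langle g,u_0h\rangle\int v_0h\ne0 .\tag{C.1}$$
The functional $h\mapsto h'(x_0)$ is not a linear combination of measures. We can therefore also arrange that
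$$h'(x_0)=\int v_0h .\tag{C.2}$$
Thus $h-P_0h$ and its derivative vanish at $x_0$.

Conditions (C.1) and (C.2) involve five linear functionals, whose common kernel has infinite dimension. Choose $\zeta_0,\dots,\zeta_T$ in this kernel so that the $\zeta_j\lambda$ are independent modulo $\operatorname{span}(\lambda,g,h\lambda)$. Then each $h_j=h+\zeta_j$ satisfies (C.1) and (C.2) with the same $\gamma$, and the measures $\lambda,g,h_0\lambda,\dots,h_T\lambda$ are independent. Hence there are smooth $\eta_j$ with
$$\int\eta_j=0,\qquad\langle g,\eta_j\rangle=0,\qquad\int h_i\eta_j=1(i=j).$$

**Step 3: applying the lemmas.** Let $\mathcal S$ be defined by $\langle g,v\rangle=c\langle k,u\rangle$. Choose a smooth $\beta$ with $\int\beta=0$ and $\langle g,\beta\rangle=1$. For $a\in B$ let $Q_a=Q^\pi$, where $Q(y|x)=\langle k,u\rangle(x-x_0)\beta(y)$. Then $a(e)$ has effect exactly $c+e$.

Let $\tilde P$ be the operator of $a(e)$, and put
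$$\Delta_j(y|x)=(h_j-\tilde Ph_j)(x)\,\eta_j(y).$$
Form $a(e)_S$ as in Lemma 1. It is a signed type, because $\int\eta_j=0$ and $\int\pi(h_j-\tilde Ph_j)=0$. By the choice of the $\eta_j$, it has $P_Sh_j=h_j$ for $j\in S$.

Let $(u_S,v_S)$ belong to $a(e)_S$, and let $H=1+th_{\min S}$. Since $P_SH=H$, we have $H(x_0)=\int u_SH$ and $H'(x_0)=\int v_SH$. Differentiating (3.1) shows that the transform of $a(e)_S$ by $H$ lies in $\mathcal S$ if and only if $q_S(t)=0$, where
$$q_S(t)=\Big(\int u_SH\Big)\big\{\langle g,v_SH\rangle-c\langle k,u_SH\rangle\big\}-\langle g,u_SH\rangle\int v_SH .$$
This expression is continuous in $(a,e,t)$. We evaluate it in two cases.

- If $a=a_0$ and $e=0$, then $(u_S,v_S)=(u_0,v_0)$ by Step 2. So $q_S(t)=\gamma t^2$ by (C.1).
- If $a=a_0$ and $e$ is arbitrary, then $u_S=u_0$, because $Q_a(\cdot|x_0)=0$. Also $\langle g,v_S\rangle=(c+e)\langle k,u_0\rangle$, because $\langle g,\eta_j\rangle=0$. So $q_S(0)=e\langle k,u_0\rangle$.

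Fix $\bar t>0$ with $\bar t|h_j|\le1/2$ for all $j$. Choose distinct, sufficiently small $e_1,\dots,e_T$ with sign opposite to that of $\gamma$. At $a=a_0$, for every $e_i$ and $S$, the values $q_S(\pm\bar t)$ have the sign of $\gamma$ and $q_S(0)$ has the opposite sign. The same holds for all $a\in B$ once the radius of $B$ is small enough.

Thus $q_S$ has roots $t_S^-\in(-\bar t,0)$ and $t_S^+\in(0,\bar t)$. The corresponding transforms lie in $\mathcal S$. They are $M$-bounded for some $M$ that does not depend on $a\in B$, since $1/2\le H\le3/2$. Lemma 1, applied to $a(e_i)$, now verifies the hypothesis of Lemma 3.

Every individual in the resulting $\mu_\varepsilon$ has effect $c+\varepsilon$. Since $a_0$ can be taken arbitrarily near $a^*$, and the radius of $B$ arbitrarily small, the theorem follows. ∎

## Appendix D. Proof of Theorem 3

Let $a_0=a^*$, and let $\mathcal S$ be defined by $\partial_xf(y|x)=\partial_xf_{a^*}(y|x)$ for $x\in K$ and all $y$. Here $f(y|x)=\int p(y,x'|x)\,dx'$. Take the radius of $B$ to be at most half the $\delta$ of the theorem, and independent of $T$.

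Let $Q_a(y,x'|x)=x\beta(y)$. Since $\int\beta=0$, the pair $a(e)$ is a signed type. Its outcome density is $f+ex\beta$. Take $e_i=i/T$.

Fix a nonzero smooth $\zeta$, compactly supported in $(0,1)$, with $|\zeta|\le1$ and $\int\zeta=\int x\zeta=0$. Divide a fixed closed interval disjoint from $K$ into $T+1$ equal parts. Let $\zeta_j$ be $\zeta$ after the affine change of argument that places it on the $j$th part. Put
$$h_j(x)=x+\zeta_j(x),\qquad\eta_j=\zeta_j\Big/\int\zeta_j^2,\qquad t=1/4 .$$
Then $\int\eta_j=0$, $\int h_i\eta_j=1(i=j)$, $|th_j|\le1/2$, and $h_j(x)=x$ near $K$.

Fix $a\in B$ and $e=e_i$. Let $\tilde p,\tilde f,\tilde P$ belong to $a(e)$, and define
$$r_j(y|x)=\tilde f(y|x)-eh_j(x)\beta(y),\qquad n_j(y|x)=h_j(x)r_j(y|x)+et^{-2}\beta(y),$$
$$\Delta_j(y,x'|x)=\Big\{n_j(y|x)-\int\tilde p(y,z|x)h_j(z)\,dz\Big\}\,\eta_j(x').$$
Adding $\Delta_j$ leaves the outcome density unchanged, because $\int\eta_j=0$. Since $\int n_j\,dy=h_j$, the term in braces integrates over $y$ to $h_j-\tilde Ph_j$. This has mean zero under $\pi$, so stationarity is preserved. Each $a(e)_S$ is therefore a signed type.

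For $j\in S$ we have $\int p_S(y,x'|x)h_j(x')\,dx'=n_j(y|x)$, and hence $P_Sh_j=h_j$. The transform of $a(e)_S$ by $1\pm th_j$ has outcome density
$$\frac{\tilde f\pm tn_j}{1\pm th_j}=r_j\pm\frac et\,\beta .$$
On $K$ its derivative in $x$ is $\partial_x\tilde f-e\beta=\partial_xf$. So both transforms lie in $\mathcal S$.

The derivatives of $h_j$ and $\eta_j$ up to order $r$ are $O(T^{r+1})$. The transforms are thus $M$-bounded with $M\le T^C$, uniformly in $a\in B$, $i$ and $S$. Lemmas 1 and 3 complete the proof. ∎

## Appendix E. Proof of Theorem 4

Let $j_A$ be the density of $(X_1,X_T)$ given $A$. Write $\mathcal D=\partial_{x_2}-\partial_{x_1}$ and $\sigma_A=\mathcal D\log j_A(x_0,x_0)$. For a function $b$ with $|b|\le1$, put $m_A(x)=\int b(y)f_A(y|x)\,dy$. By Assumption 1,
$$E[b(Y_T)\mid X_1=x_1,X_T=x_2]=\frac{E[j_A(x_1,x_2)\,m_A(x_2)]}{E[j_A(x_1,x_2)]}.$$
Applying $\mathcal D$ at $(x_0,x_0)$ gives
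$$E[m_A'(x_0)\mid X_1=X_T=x_0]+\operatorname{Cov}\big(m_A(x_0),\sigma_A\mid X_1=X_T=x_0\big).\tag{E.1}$$
For a reversible type $j_A$ is symmetric, so $\sigma_A=0$.

In general, let $s_A$ be the transition density of the regressor and $s_A^{(n)}$ its $n$-step version. By Assumption 2, $s_A\ge c_0$ for some $c_0\in(0,1)$. Two copies of the chain can then be coupled at each step with probability at least $c_0$, so $\int|s_A^{(n)}(z'|z)-\pi_A(z')|\,dz'\le2(1-c_0)^n$. For $T\ge4$, stationarity gives
$$j_A(x_1,x_2)-\pi_A(x_1)\pi_A(x_2)=\pi_A(x_1)\iint s_A(z|x_1)\big\{s_A^{(T-3)}(z'|z)-\pi_A(z')\big\}s_A(x_2|z')\,dz\,dz' .$$
The first derivatives of the right side are $O((1-c_0)^T)$. The product $\pi_A(x_1)\pi_A(x_2)$ is symmetric, and $j_A$ is bounded away from zero. Hence $|\sigma_A|\le C(1-c_0)^T$. Enlarging $C$ covers $T=2,3$.

Taking $b(y)=y$ in (E.1) proves the result for means. For quantiles take $b=1(\cdot>y)$. By the implicit function theorem, $\mathcal DQ(\tau|x_0,x_0)$ is (E.1) divided by $E[f_A(y|x_0)\mid X_1=X_T=x_0]$, which is bounded away from zero. Since $m_A'(x_0)=\theta^q_Af_A(y|x_0)$, Bayes' rule gives the stated conditional expectation. ∎

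## Appendix F. Proof of Theorem 5

Let $\alpha=\partial_y\log p_A$, $\beta=\partial_x\log p_A$ and $\kappa=\partial_x\partial_y\log p_A$, all evaluated at $y=x$. At the constant path,
$$\partial_1\log L_A=\partial_2\log L_A=\alpha+\beta,\qquad\partial_3\log L_A=\alpha,$$
$$\partial_1\partial_2\log L_A=\partial_2\partial_3\log L_A=\kappa,\qquad\partial_1\partial_3\log L_A=0 .$$
Therefore
$$\partial_1\partial_3L_A=L_A(\alpha+\beta)\alpha,\qquad(\partial_2\partial_3-\partial_1\partial_2)L_A=-L_A(\alpha+\beta)\beta .$$
By (5.1), $\beta=-m_A'(x)\alpha$, so these two expressions equal $\omega_A$ and $\omega_Am_A'(x)$. The boundedness conditions permit differentiation under the expectation, which gives the result. ∎
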